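\documentclass[11pt,leqno]{article}

\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\wtwo}{\ensuremath{\mathrm{W}[2]}}
\newcommand{\score}{\mathit{score}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Simpler Proof of the Parameterized Control Complexity of Fallback Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of Erd\'elyi and Fellows's classification of control
in fallback voting, in the unique-winner model and with the number of
additions or deletions as the parameter. Constructive and destructive control
by adding or deleting candidates are $\wtwo$-hard, and so is constructive
control by adding or deleting voters. Destructive control by adding or
deleting voters is in P and hence in FPT. All four candidate problems are
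handled by one construction with three kinds of votes, whose winner is found
by comparing the lengths of lists. The only result we assume is the
$\wtwo$-hardness of Dominating Set.
\end{abstract}

\section{Introduction}

Whenever rankings from many sources are merged into one decision, whether by
a committee or by a search engine, an election takes place. Whoever decides
which alternatives and which sources take part may be able to decide the
outcome too. It is therefore useful to know how hard such an intervention is
to find, particularly when it has to be small.

Erd\'elyi and Fellows~\cite{EF10a} answered this question for fallback
voting with six reductions, each with its own election and its own analysis.
This paper proves their classification from three observations. First, a
candidate who needs every one of its approvals for a majority has to wait for
the longest list that precedes it in a vote. Candidate control thus becomes a
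comparison of list lengths. Second, enough blank votes turn fallback voting
into approval voting. Third, to defeat a candidate one needs only a single
rival and a single level, and relative to these there are only nine types of
votes.

\section{Preliminaries}

The complexity of influencing an election has been studied for
\emph{manipulation}~\cite{BTT89}, for \emph{bribery}~\cite{FHH09}, and for
\emph{control}~\cite{BTT92,HHR07}, in which a chair alters the structure of
the election. For fallback voting, the classical complexity of the control
problems considered here is due to Erd\'elyi and Rothe~\cite{ER10}; see also
Erd\'elyi, Piras, and Rothe~\cite{EPR10}. The parameterized results
of~\cite{EF10a} were later extended to Bucklin voting~\cite{EF10b,EFRS15},
which we do not treat.

The closest earlier proofs for candidate control are as follows.
In~\cite{EF10a} there are four elections, each with three families of padding
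candidates. The two adding problems share an election in~\cite{EFRS15}, and
also in~\cite[Construction~3.5]{EPR10}. The latter has six voter groups, and
its application to destructive deletion does not preserve the parameter.
Constructive deletion is handled by another election, with five voter
groups~\cite[Theorem~3.10]{EPR10}, since a lone rival could simply be
deleted.\footnote{This obstacle affects the constructive deletion reduction
in the April 21, 2010 version of~\cite{EF10a}, where deleting the rival $c$
always makes $w$ win. The statement itself is not affected, since the
reduction in~\cite[Theorem~3.10]{EPR10} preserves the parameter.}

From these papers we take the idea of shifting a candidate in one vote per
set, the padding of sets to equal size, the block of $k+1$ rivals, and the
exchange of distinguished candidates to pass from constructive to destructive
control. Our main contribution is Lemma~\ref{lem:lists}, which replaces the
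separate analyses. It measures the lists against a reference list that may
itself change, and it excludes ties. The same lemma then serves for adding and
deleting, and for both goals of the chair.

The gain for constructive voter control is more modest. Our reductions are
streamlined forms of those in~\cite{EF10a}, where blank votes already occur in
the deleting case, and they follow the pattern known from approval
voting~\cite{HHR07,LFZL09}. For destructive voter control we reprove the
result of~\cite{ER10} by two standard devices: considering one rival at a
time~\cite{HHR07} and counting votes by type (as in, e.g., \cite{FHH09}).

\subsection{Elections and Electoral Control}

An election $(C,V)$ has a finite candidate set $C$ and a finite list $V$ of
votes. In fallback voting, a vote is a ranked list of the candidates that the
voter approves of. We write it from left to right and omit the disapproved
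candidates. As in~\cite{EF10a,EPR10}, a vote may be empty, and we then call it
\emph{blank}. A set written inside a vote stands for its members, listed
according to one fixed order of $C$. For $A\subseteq C$, the election $(A,V)$
is obtained by striking the candidates outside $A$ from every vote.

\begin{definition}[Brams and Sanver~\cite{BS09}]
For $i\geq 0$, the \emph{level $i$ score} $\score^i(a)$ of a candidate $a$ is
the number of votes that list $a$ in a position at most $i$. Candidate $a$ has
a \emph{majority on level $i$} if $\score^i(a)>\|V\|/2$. If there is a level on
which some candidate has a majority, the \emph{winners} are the candidates
with the highest score on the first such level. Otherwise they are the
candidates with the most approvals.
\end{definition}

The four constructive problems have a common form.

\begin{description}
\item[Name] Control by Adding (Deleting) Candidates (Voters).
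\item[Instance] An election, a distinguished candidate in it, and a positive
integer $k$. For adding candidates there is also a pool of spoiler candidates,
who may occur in the votes but take part only if added. For adding voters
there is also a pool of unregistered voters.
\item[Parameter] $k$.
\item[Question] Can the distinguished candidate be made the unique winner by
at most $k$ additions from the pool (by at most $k$ deletions)?
\end{description}

The destructive problems ask instead whether the distinguished candidate can
be kept from being the unique winner. The distinguished candidate may never
be deleted.

\subsection{Parameterized Complexity}

A problem with input $x$ and parameter $k$ is in FPT if it can be solved in
time $f(k)|x|^{O(1)}$ for a computable function $f$. Hardness for the class
$\wtwo$ is standard evidence against this; see~\cite{DF99}. All our reductions
run in polynomial time and leave $k$ unchanged, so they transfer
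$\wtwo$-hardness.

\subsection{Graphs and Hitting Sets}

The closed neighbourhood of a vertex consists of the vertex and its
neighbours. A set of vertices is \emph{dominating} if it meets every closed
neighbourhood. Dominating Set asks whether a given graph has a dominating set
of size at most $k$. It is $\wtwo$-complete with parameter $k$~\cite{DF99}. We
use it in the following form.

\begin{description}
\item[Name] Uniform Hitting Set.
\item[Instance] Sets $S_1,\ldots,S_n$, each of size $n$, and a positive
integer $k\leq n$. We write $B=S_1\cup\cdots\cup S_n$.
\item[Parameter] $k$.
\item[Question] Is there a \emph{hitting set}, i.e., a set $H\subseteq B$
meeting every $S_i$, of size at most $k$?
\end{description}

This problem is $\wtwo$-hard. Given a graph with vertices $v_1,\ldots,v_n$,
where we may assume $k\leq n$, let $S_i$ be the closed neighbourhood of $v_i$,
filled up to size $n$ with new elements that lie in no other set. Every
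dominating set is a hitting set. Conversely, a hitting set becomes a dominating
set when, for each $i$, any new elements of $S_i$ in it are replaced by $v_i$.

\section{Results}

Table~\ref{tab:results} shows the classification. Each hardness proof starts
from an instance $(S_1,\ldots,S_n,k)$ of Uniform Hitting Set.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
Control by & Constructive & Destructive \\ \hline
Adding Candidates & $\wtwo$-hard (Theorem~\ref{thm:ac})
                  & $\wtwo$-hard (Theorem~\ref{thm:ac}) \\ \hline
Deleting Candidates & $\wtwo$-hard (Theorem~\ref{thm:dc})
                  & $\wtwo$-hard (Theorem~\ref{thm:dc}) \\ \hline
Adding Voters & $\wtwo$-hard (Theorem~\ref{thm:av})
                  & in P (Theorem~\ref{thm:dest}) \\ \hline
Deleting Voters & $\wtwo$-hard (Theorem~\ref{thm:dv})
                  & in P (Theorem~\ref{thm:dest}) \\ \hline
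\end{tabular}
\caption{\label{tab:results}The classification of~\cite{EF10a}, in the
unique-winner model with parameter $k$. The polynomial-time entries go back
to~\cite{ER10}.}
\end{table}

\subsection{Candidate Control}

Let $L_1,\ldots,L_n,M$ be sets of \emph{filler} candidates such that no filler
lies in all $n+1$ of them. Let $C$ consist of the fillers, a further candidate
$c$, and a set $W$ of further candidates. The list $V$ has $2n+3$ votes, in
three groups:
\begin{enumerate}
\item One vote \quad $L_i\ \ c$ \quad for each $i$, $1\leq i\leq n$.
\item Two votes \quad $c\ \ M\ \ W$.
\item $n+1$ votes \quad $W$.
\end{enumerate}

\begin{lemma}
\label{lem:lists}
Let $A\subseteq C$ meet $W$, and let $w$ be the first member of $A\cap W$. If
\begin{equation}
\label{eq:lists}
c\in A \quad\text{and}\quad \|L_i\cap A\|\leq\|M\cap A\| \text{ for all } i,
\end{equation}
then $c$ is the unique winner of $(A,V)$. Otherwise $w$ is the unique winner.
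\end{lemma}

\begin{proof}
A majority requires $n+2$ votes. A filler is absent from group~3 and from at
least one of the other $n+2$ votes, so it never has a majority.

Let $t=\|M\cap A\|+2$, which is the position of $w$ in group~2. Before level
$t$, the members of $W$ score only in group~3 and have no majority. On level
$t$, candidate $w$ has score $n+3$, and the other members of $W$ have score at
most $n+1$.

Candidate $c$, if present, has exactly $n+2$ approvals. So $c$ has a majority
before level $t$ if and only if all of them are in positions less than $t$,
which is condition~\eqref{eq:lists}. In that case $c$ is the only candidate
with a majority before level $t$. Otherwise the election is decided on level
$t$, where $w$ alone has score $n+3$ and nobody has more.
\end{proof}

\begin{theorem}
\label{thm:ac}
In fallback voting, control by adding candidates is $\wtwo$-hard in the
constructive and in the destructive case.
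\end{theorem}

\begin{proof}
With a new filler $x$, take
\[
L_i=\{x\}\cup(B-S_i),\qquad M=B,\qquad W=\{w\}.
\]
The only filler common to all $L_i$ is $x$, and $x\notin M$, so
Lemma~\ref{lem:lists} applies. Let $c,w,x$ be the initial candidates and $B$
the pool of spoilers.

After adding $H\subseteq B$, condition~\eqref{eq:lists} reads
$1+\|H-S_i\|\leq\|H\|$ for all $i$, which says that $H$ is a hitting set. So
the unique winner is $c$ if $H$ is a hitting set, and $w$ if it is not.
Distinguish $c$ in the constructive case and $w$ in the destructive case.
\end{proof}

\begin{theorem}
\label{thm:dc}
In fallback voting, control by deleting candidates is $\wtwo$-hard in the
constructive and in the destructive case.
\end{theorem}

\begin{proof}
Take $L_i=S_i$, and let $M$ and $W$ consist of $n-1$ and $k+1$ new candidates,
respectively. Distinguish $c$ in the constructive case and the first member of
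$W$ in the destructive case. Some member of $W$ survives any $k$ deletions, so
Lemma~\ref{lem:lists} applies. We claim that, in either case, there is a
hitting set of size at most $k$ if and only if the chair can succeed.

From left to right: Deleting the hitting set leaves $M$ intact and at most
$n-1$ members in each $L_i$. Thus \eqref{eq:lists} holds and $c$ is the unique
winner, which achieves both goals.

From right to left: After a successful deletion, \eqref{eq:lists} must hold.
Otherwise the first surviving member of $W$ would be the unique winner, which
defeats both goals. Since $\|M\|=n-1$, every $S_i$ has lost a member, so the
deleted members of $B$ form a hitting set.
\end{proof}

\subsection{Voter Control}

In the next two proofs the candidates are $c,s_1,\ldots,s_n$, and $c$ is
distinguished. No majority will ever arise, so only the numbers of approvals
matter, and the rankings within votes are arbitrary.

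\begin{theorem}
\label{thm:av}
In fallback voting, control by adding voters is $\wtwo$-hard in the
constructive case.
\end{theorem}

\begin{proof}
Register $k$ blank votes. For each $b\in B$, the pool contains a voter $v_b$
who approves of $c$ and of every $s_i$ with $b\notin S_i$.

Suppose the voters $v_b$ with $b\in H$ are added, where $\|H\|\leq k$. At least
half of all votes are blank, so nobody has a majority. Candidate $c$ has
$\|H\|$ approvals and $s_i$ has $\|H-S_i\|$. Hence $c$ is the unique winner if
and only if $H$ is a hitting set.
\end{proof}

\begin{theorem}
\label{thm:dv}
In fallback voting, control by deleting voters is $\wtwo$-hard in the
constructive case.
\end{theorem}

\begin{proof}
Take $k$ blank votes, $n$ votes approving only of $c$, and for each $b\in B$ a
voter $v_b$ who approves of every $s_i$ with $b\in S_i$. Every candidate has
exactly $n$ approvals. Since $\|B\|\geq n$, at least $2n$ votes survive any $k$
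deletions, so nobody can obtain a majority.

Deleting the voters $v_b$ of a hitting set of size at most $k$ costs every
$s_i$ an approval and costs $c$ none, so $c$ becomes the unique winner.
Conversely, if $c$ is the unique winner after at most $k$ deletions, then every
$s_i$ has lost an approval. The elements $b$ for which $v_b$ was deleted then
form a hitting set.
\end{proof}

\begin{theorem}
\label{thm:dest}
In fallback voting, destructive control by adding voters and destructive
control by deleting voters are in $\mathrm{P}$, and hence in $\mathrm{FPT}$.
\end{theorem}

\begin{proof}
Let $c$ be the distinguished candidate. In any election over $C$, let $\ell$ be
the first level on which $c$ has a majority, or $\ell=\|C\|+1$ if there is
none. If somebody has a majority on level $\ell-1$, then $c$ loses. If nobody
does, the winners are the candidates with the highest level $\ell$ score. So
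$c$ fails to be the unique winner if and only if, for some $d\neq c$,
\begin{equation}
\label{eq:rival}
d \text{ has a majority on level } \ell-1
\quad\text{or}\quad \score^{\ell}(d)\geq\score^{\ell}(c).
\end{equation}

For $d\neq c$ and $1\leq i\leq\|C\|+1$, the \emph{$(d,i)$-type} of a vote
records, for each of $c$ and $d$, whether it is listed before position $i$, in
position $i$, or neither. There are at most nine types. For each pair $(d,i)$,
the algorithm tries every possible choice of how many votes of each type to
add (or delete), with total at most $k$. It picks arbitrary available votes in
these numbers, evaluates the resulting election, and accepts if $c$ is not the
unique winner. With $p$ votes to choose from, this takes at most
$\|C\|^2(p+1)^9$ evaluations.

The algorithm accepts only when it has found a successful action. Conversely,
take a successful action, with $\ell$ and $d$ as in~\eqref{eq:rival}. The
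algorithm tries an action with equally many votes of each $(d,\ell)$-type. The
two resulting elections have the same number of voters, and the same scores of
$c$ and $d$ on levels $\ell-1$ and $\ell$. Hence they have the same value of
$\ell$, condition~\eqref{eq:rival} holds in both, and the algorithm accepts.
\end{proof}

\section{Conclusions and Open Questions}

We have derived all eight entries of the classification of~\cite{EF10a},
assuming only the $\wtwo$-hardness of Dominating Set. The four candidate
problems are hard for the same reason: the chair must ensure that none of $n$
lists is longer than a reference list. For deletion this means shortening every
list. For addition it means letting the reference list outgrow all the others.

Our constructive voter reductions rely on elections in which nobody reaches a
majority. Such elections do not arise in Bucklin voting, where every voter
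ranks every candidate. Do the corresponding results for Bucklin
voting~\cite{EF10b,EFRS15} have equally short proofs? It would also be
interesting to know whether a variant of Lemma~\ref{lem:lists} can simplify the
hardness proofs for control by partition of candidates in~\cite{EPR10}.

\end{document}
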